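# A Short Proof that Clustered Sliding Window Memory Is Lossless

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Koops, Junges and Jansen (2024): in a finite-horizon Dec-POMDP, their clustering of observation windows retains the best value achievable with sliding window memory. The proof has two ingredients: (1) overwriting the observations that precede a fixed suffix never makes a policy remember anything it had forgotten, and (2) on a cluster, this can be done without losing value. Hence a best window policy that forgets as much as possible already respects the clusters. The argument needs no incrementality lemma, no belief update and no earlier result on lossless clustering.

## 1 Introduction

In a decentralized partially observable Markov decision process (Dec-POMDP), several agents pursue a common reward while each sees only its own observations. The number of observation histories grows exponentially with the horizon. Koops et al. [2024] therefore let each agent act on a window of its last $k$ observations, and they merge windows that carry the same information. Their Theorem 1 says that this merging costs no value. It is the guarantee behind the policy space searched by their algorithm PF-MAA\*, and it is the theorem we reprove.

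**The original proof.** Koops et al. use two lemmas. One turns equality of beliefs over states and clusters into equality of multi-agent beliefs, and then appeals to Hansen et al. [2004]. It assumes that the clustering is *incremental*: merged histories stay merged when the same observation is appended. The other lemma proves incrementality by expanding a Bayesian update into four factors and comparing them for every suffix length. Auxiliary claims supply the structure of the clusters. We replace this chain by two *technical ingredients*.

**Technical ingredient 1: Overwriting a prefix.** Each cluster consists of all histories of one length with a given suffix. We make an agent treat these histories alike by replacing everything before the suffix with one fixed prefix. This operation preserves every constraint of the same form, at every stage. Sliding window memory is a family of such constraints, so it is preserved too.

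**Technical ingredient 2: An extremal policy.** On a cluster, overwriting with the best prefix does not lower the value. Take a best window policy that satisfies as many of the constraints as possible. It must satisfy the constraint of each of its clusters, since otherwise overwriting would add one.

**Contributions.** We prove the theorem for every Dec-POMDP, horizon and window size, with no positivity assumption on the observations. The whole proof is in App. A.1. Section 4 adds two complements that the proof does not use: incrementality, and losslessness below every node of the search tree.

### Related Work

The theorem and the clustering are due to Koops et al. [2024], whose proof is the only earlier one we know. They also observed that clusters are determined by suffixes, and used this to obtain incrementality. We use it to obtain losslessness directly.

Lossless clustering of full histories was introduced by Oliehoek et al. [2009] and developed by Oliehoek et al. [2013], building on the multi-agent beliefs of Hansen et al. [2004]. The idea that histories with equal beliefs can share a best continuation comes from this work, and for a single agent it goes back to Blackwell [1964]. Our Lemma 2 is an instance of that idea. For window policies one must also check that sharing a continuation respects the memory bound, which can fail (App. A.2). The original proof does not spell out this check. Our Lemma 1 supplies it and, combined with the extremal choice, makes incrementality unnecessary.

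Dibangoye et al. [2016] truncate histories without loss, and Tavafoghi et al. [2018] give conditions for compressing private information, among them a recursive update rule. Both compare against policies with perfect recall.

## 2 Problem Statement

We use the model of Koops et al. [2024]. Fix a horizon $h\ge 1$ and a window size $k\ge1$.

**Definition 1 (Dec-POMDP).** A *Dec-POMDP* has agents $1,\dots,n$, a finite state set $\mathcal S$, and finite sets $\mathcal A_i$ of actions and $\mathcal O_i$ of observations for each agent $i$. The state $s^0$ is drawn from a given distribution. At stage $t$, the joint action $\mathbf a^t$ earns the reward $R(s^t,\mathbf a^t)$. The next state and joint observation are then drawn from given kernels $\Pr(s^{t+1}\mid s^t,\mathbf a^t)$ and $\Pr(\mathbf o^{t+1}\mid \mathbf a^t,s^{t+1})$.

The *local observation history* (LOH) of agent $i$ at stage $t$ is the word $o_i^1\cdots o_i^t\in\mathcal O_i^t$. A *policy* $\pi=\langle\pi_1,\dots,\pi_n\rangle$ consists of maps $\pi_i\colon\mathcal O_i^{\le h-1}\to\mathcal A_i$, and its value is
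$$V(\pi)=\mathbb E_\pi\Big[\sum_{t=0}^{h-1}R(s^t,\mathbf a^t)\Big].$$

**Sliding window memory.** We call $\pi$ a *window policy* if each $\pi_i(\tau)$ depends only on the stage $t=|\tau|$ and the last $\min(t,k)$ letters of $\tau$.

> **Problem statement:** Show that some window policy of maximum value takes a single action on each cluster of clustered sliding window memory.

## 3 Clustering

We first recall the clustering. We then introduce overwriting and state the results.

**Definition 2.** A *clustering* $C$ partitions $\mathcal O_i^t$ into a set $C_{i,t}$ of *clusters*, for each agent $i$ and stage $t<h$. A *cluster policy* for $C$ takes a single action on each cluster. The clustering is *lossless with respect to sliding window memory* if LOHs of stage $t$ with the same last $\min(t,k)$ letters always share a cluster, and a best cluster policy has the value of a best window policy.

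**Blocks.** A *block* of agent $i$ at stage $t<h$ is a set
$$\mathcal O_i^m u=\{xu \mid x\in\mathcal O_i^m\},\qquad m+|u|=t,$$
where the word $u$ may be empty. A *window* is a block with $|u|=\min(t,k)$. Two blocks of the same agent and stage are nested or disjoint. Inside a probability, a set of LOHs denotes the event that the agent's LOH lies in it. For a set $c$ of LOHs and an observation $o$, we write $co=\{\tau o\mid \tau\in c\}$.

### Clustered Sliding Window Memory

**Definition 3** [Koops et al., 2024]**.** Let all probabilities be taken under a policy $\pi$. At stage $0$ there is only one LOH, and $C_{i,0}=F_{i,0}$ is the trivial partition. Stage $t\ge1$ is built in three steps.

1. For each agent $j$, let $F_{j,t}$ be the finest partition of $\mathcal O_j^t$ in which every window, and every set $co$ with $c\in C_{j,t-1}$ and $o\in\mathcal O_j$, lies within one cell. Let $\mathbf f^t_{\ne i}$ list the cells containing the LOHs of the agents other than $i$.
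2. The *belief* of a stage-$t$ block $B$ of agent $i$ is the distribution $\Pr(s^t,\mathbf f^t_{\ne i}\mid B)$. Two windows are *belief-equivalent* if, for each $1\le r\le\min(t,k)$, the two blocks given by their last $r$ letters have the same belief.
3. A block is *homogeneous* if it is a union of pairwise belief-equivalent windows. The clusters in $C_{i,t}$ are the maximal homogeneous blocks.

The resulting clustering $C(\pi)$ is *clustered sliding window memory*.

Koops et al. phrase step 3 as a relation: two windows are equivalent when the block of their longest common suffix is homogeneous. That block is the smallest one containing both windows, so the equivalence classes are exactly the maximal homogeneous blocks.

**Events of probability zero.** In step 2 we skip any comparison involving a block of probability zero. Theorem 1 does not depend on this convention, because it uses steps 2 and 3 only through the following property, given by $r=\min(t,k)$.

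> **(P)** Each cluster is a block and a union of windows, and all its windows of positive probability have the same belief.

**Clustered policies.** As in the original paper, the clusters at stage $t$ depend on the actions chosen before stage $t$. We call $\pi$ *clustered* if it is a cluster policy for $C(\pi)$. These are exactly the policies obtained by computing the clusters of a stage, assigning them actions, and moving to the next stage. They form the search space of PF-MAA\*.

### Overwriting

The *continuation* of $\pi_i$ after an LOH $\tau$ is the map $\pi_i|_\tau\colon y\mapsto\pi_i(\tau y)$, defined for $|\tau y|<h$. We call $\pi_i$ *uniform* on a set of LOHs of equal length if they all have the same continuation. Thus uniformity on $\mathcal O_i^m u$ says that seeing $u$ makes the agent forget its first $m$ observations for good.

LOHs that share a window still do so after the same word is appended. Hence:

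> **(W)** A policy $\pi$ is a window policy if and only if each $\pi_i$ is uniform on every window.

**Definition 4.** Let $B$ be a block of agent $i$ and let $\tau^*\in B$. *Overwriting $B$ with $\tau^*$* turns $\pi$ into the policy $\pi'$ with
$$\pi_i'(\tau y)=\pi_i(\tau^*y)\qquad\text{for all }\tau\in B\text{ and all }y\text{ with }|\tau y|<h.$$
All other actions, including those of the other agents, are unchanged.

The first lemma is a statement about words only.

**Lemma 1.** *Overwriting $B$ makes $\pi_i$ uniform on $B$. It also keeps $\pi_i$ uniform on every block, of any stage, on which it was uniform before.*

The second lemma holds because all windows in a cluster assign the same value to any given continuation.

**Lemma 2.** *Let $1\le t<h$, and let $\pi$ be a window policy in which each $\pi_j$ is uniform on every cluster in $C_{j,t-1}(\pi)$. Then each $B\in C_{i,t}(\pi)$ contains an LOH $\tau^*$ such that overwriting $B$ with $\tau^*$ does not lower the value.*

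Applying both lemmas to an extremal policy gives the theorem of Koops et al.

**Theorem 1.** *Clustering the windows loses no value:*
$$\max_{\pi\text{ clustered}}V(\pi)\;=\;\max_{\pi\text{ a window policy}}V(\pi).$$

In particular, for a maximizer $\pi$ on the left, the clustering $C(\pi)$ is lossless in the sense of Def. 2.

## 4 Small-Step Multi-Agent A\*

PF-MAA\* builds on small-step MAA\* [Koops et al., 2023], which assigns actions to clusters one at a time. We record two further facts about this search. Both are proved in App. B, and neither is needed for Theorem 1.

**Incrementality.** A clustering is *incremental* if, for every $t<h-1$, $c\in C_{i,t}$ and $o\in\mathcal O_i$, the set $co$ lies within one cluster of $C_{i,t+1}$. The following is Lemma 2 of Koops et al. [2024].

**Lemma 3.** *If $\pi$ is clustered, then $C(\pi)$ is incremental.*

**Partial policies.** A node of the search tree is a *partial policy*: the restriction of a clustered policy to all its clusters before some stage $d$ and to some of its clusters at stage $d$. Theorem 1 concerns the root, and the same statement holds at every node.

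**Corollary 1.** *For every partial policy $\varphi$, a best clustered policy extending $\varphi$ has the same value as a best window policy extending $\varphi$.*

## 5 Conclusion

We proved the losslessness of clustered sliding window memory by a single exchange argument. The suffix structure of the clusters keeps the exchange within the class of window policies, and equality of beliefs keeps it from losing value. Incrementality also holds, but losslessness does not rest on it.

## References

[Blackwell, 1964] D. Blackwell. Memoryless strategies in finite-stage dynamic programming. *Ann. Math. Statist.*, 35:863–865, 1964.

[Dibangoye et al., 2016] J. S. Dibangoye, C. Amato, O. Buffet, and F. Charpillet. Optimally solving Dec-POMDPs as continuous-state MDPs. *J. Artif. Intell. Res.*, 55:443–497, 2016.

[Hansen et al., 2004] E. A. Hansen, D. S. Bernstein, and S. Zilberstein. Dynamic programming for partially observable stochastic games. In *AAAI*, 2004.

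[Koops et al., 2023] W. Koops, N. Jansen, S. Junges, and T. D. Simão. Recursive small-step multi-agent A\* for Dec-POMDPs. In *IJCAI*, 2023.

[Koops et al., 2024] W. Koops, S. Junges, and N. Jansen. Approximate Dec-POMDP solving using multi-agent A\*. In *IJCAI*, 2024. arXiv:2405.05662.

[Oliehoek et al., 2009] F. A. Oliehoek, S. Whiteson, and M. T. J. Spaan. Lossless clustering of histories in decentralized POMDPs. In *AAMAS*, pages 577–584, 2009.

[Oliehoek et al., 2013] F. A. Oliehoek, M. T. J. Spaan, C. Amato, and S. Whiteson. Incremental clustering and expansion for faster optimal planning in decentralized POMDPs. *J. Artif. Intell. Res.*, 46:449–509, 2013.

[Tavafoghi et al., 2018] H. Tavafoghi, Y. Ouyang, and D. Teneketzis. A unified approach to dynamic decision problems with asymmetric information, Part I: Non-strategic agents. arXiv:1812.01130, 2018.

# Appendix

Appendix A proves Theorem 1 and gives an example. Appendix B proves the complements of Sec. 4.

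## A Clustering

### A.1 Proofs

**Proof of Lemma 1.** Uniformity on $B$ is immediate. Write $B=\mathcal O_i^m u$ and $\tau^*=x^*u$. Then $\pi_i'=\pi_i\circ g$, where $g$ replaces the first $m$ letters of a word by $x^*$ if they are followed by $u$, and otherwise leaves the word alone.

Let $\pi_i$ be uniform on $\mathcal O_i^p v$, and take LOHs $z=xvy$ and $\tilde z=\tilde xvy$ with $|x|=|\tilde x|=p$. We must show that $\pi_i(g(z))=\pi_i(g(\tilde z))$.

- If $p\ge m$, then $g$ changes only letters of $x$ and $\tilde x$, so uniformity of $\pi_i$ applies.
- If $p<m$, then $z$ and $\tilde z$ agree after position $m$. So either $g$ sends them to the same word, or it fixes both and uniformity of $\pi_i$ applies. ∎

**Proof of Lemma 2.** Each $\pi_j$ is uniform on every window by (W). It is uniform on every $c\in C_{j,t-1}$, and hence on every $co$. Since $F_{j,t}$ is the finest partition that keeps each of these sets together, $\pi_j$ is uniform on its cells. So $\mathbf f^t_{\ne i}$ determines the continuations of all agents other than $i$.

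By the Markov property, the expected reward from stage $t$ onwards, given the past, is therefore a function $Q(s^t,\mathbf f^t_{\ne i},\gamma)$, where $\gamma$ is the continuation that agent $i$ follows. Let $\beta$ be the common belief of the windows in $B$ given by (P), chosen arbitrarily if $\Pr(B)=0$. Put
$$G(\gamma)=\sum_{s,\mathbf f}\beta(s,\mathbf f)\,Q(s,\mathbf f,\gamma),$$
and choose $\tau^*\in B$ to maximize $G(\pi_i|_{\tau^*})$.

Overwriting $B$ with $\tau^*$ changes no action before stage $t$. Its only effect is that, on each window $w\subseteq B$, the common continuation $\pi_i|_w$ is replaced by $\pi_i|_{\tau^*}$. Summing over these windows,
$$V(\pi')-V(\pi)=\sum_{w\subseteq B}\Pr(w)\,\big[G(\pi_i|_{\tau^*})-G(\pi_i|_w)\big]\ \ge\ 0. \qquad ∎$$

**Proof of Theorem 1.** Clusters are unions of windows, so every clustered policy is a window policy. This gives "$\le$".

Among the window policies of maximum value, choose $\pi$ with the largest number of pairs $(i,B)$ such that $\pi_i$ is uniform on the block $B$. We claim that each $\pi_i$ is uniform on all its clusters in $C(\pi)$. Then $\pi$ is clustered, which gives "$\ge$".

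Suppose not, and take a counterexample $B\in C_{i,t}(\pi)$ with $t$ minimal. Then $t\ge1$, since stage $0$ has only one LOH. By minimality of $t$, Lemma 2 lets us overwrite $B$ without lowering the value. By Lemma 1, the new policy keeps all uniform blocks of $\pi$ and gains $B$. By (W), it is still a window policy. This contradicts the choice of $\pi$. ∎

### A.2 Example: Equal Beliefs Alone Do Not Suffice

The following example shows why we overwrite whole blocks.

**Example 1.** Take one agent with actions $\{0,1\}$, and let $k=2$ and $h=4$. A symbol $\sigma$ is drawn uniformly from $\{0,1,\star\}$. The state records the stage, the symbol $\sigma$ and, at stage $3$, the action $a^2$. The agent observes $o^1=\sigma$. Next, $o^2=\sigma$ if $\sigma\ne\star$, and $o^2$ is a fair bit otherwise. Finally, $o^3=\star$. The only reward is $1$ at stage $3$, paid if $a^3=a^2$ and $\sigma\in\{a^3,\star\}$.

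The window policy $a^2=a^3=o^2$ has value $1$. Conversely, in a window policy $a^3$ is a function of $o^2$. Value $1$ then forces $a^3=o^2$, and hence $a^2=o^2$. So merging the stage-$2$ windows ${\star}0$ and ${\star}1$ loses value, although they have the same belief. Def. 3 does not merge them.

## B Small-Step Multi-Agent A\*

**Proof of Lemma 3.** We condense the propagation argument of Oliehoek et al. [2013] and Koops et al. [2024].

First, suppose a block $\mathcal O_i^m u$ is a union of windows, and those of positive probability share a belief $\beta$. Then the block is homogeneous. Indeed, for $r\le|u|$ the two blocks compared in step 2 of Def. 3 coincide. For $r>|u|$ each is a union of windows in $\mathcal O_i^m u$, so it has belief $\beta$ or probability zero.

We now use induction on $t$. Each $C_{j,t}$ is coarser than $F_{j,t}$, trivially for $t=0$ and by the induction hypothesis otherwise. So $\mathbf f^t_{\ne i}$ determines the clusters and actions of the other agents. Together with $\mathbf o^{t+1}$, it also determines $\mathbf f^{t+1}_{\ne i}$.

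Let $B=\mathcal O_i^m u\in C_{i,t}$ and $o\in\mathcal O_i$. If $|u|\ge k$, then $Bo$ lies within one window and we are done. Otherwise $Bo$ is a block and a union of windows.

The windows $w\subseteq B$ of positive probability share a belief and an action of agent $i$. They therefore induce the same distribution of $(s^{t+1},\mathbf f^{t+1}_{\ne i},o_i^{t+1})$. Conditioning on $o_i^{t+1}=o$ shows that $\Pr(s^{t+1},\mathbf f^{t+1}_{\ne i}\mid wo)$ is the same for all $w\subseteq B$ with $\Pr(wo)>0$. Each window in $Bo$ is a disjoint union of sets $wo$, so it has this belief or probability zero. Thus $Bo$ is homogeneous, and it lies within one cluster. ∎

**Proof of Corollary 1.** We repeat the proof of Theorem 1 among the window policies that extend $\varphi$. We only have to check that overwriting a cluster $B$ with $\tau^*\in B$ leaves the actions of $\varphi$ intact.

Suppose that $\varphi$ is defined on $\tau y$ for some $\tau\in B$, so $|\tau y|\le d$. All extensions of $\varphi$ have the same clusters through stage $d$, and one of these extensions is clustered. By Lemma 3, $\tau y$ and $\tau^*y$ therefore lie in the same cluster. So $\varphi$ assigns them the same action, and overwriting does not change it. ∎
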